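# INTERIOR POINTS AND THE STABILITY OF APPROXIMATE NEAREST POINTS IN A POLYTOPE

Claude

*Autonomous unpublished manuscript*

A lower bound is proved for methods which find, in the convex hull of $m$ given points of Euclidean $n$-space, a point whose norm is within a factor $1+\varepsilon\le 2$ of the least. Any such method which disregards the points interior to the hull must magnify some perturbation of the data by a factor of order $(\min\{m,n\}/\varepsilon)^{1/2}$. That order is attained, whereas the order $((\log m)/\varepsilon)^{1/2}$ suffices if interior points may be used. The best modulus of continuity of the former methods is found to within a constant factor, and extensions to separating hyperplanes and other norms are given.

## 1. Introduction

We ask here how far the sensitivity of the nearest point problem can be reduced by accepting an approximate answer. Let $P=(P_1,\dots,P_m)$ be a list of points in $n$-space, $C(P)$ its convex hull, $\operatorname{Nr}P$ the point of the hull having least norm, and $d$ that norm. Wolfe's paper on the problem contains a theorem of Stewart [15, Theorem 8.1]: if each point moves by a small fraction $\delta$ of $d$, then $\operatorname{Nr}P$ moves by at most about $2\sqrt\delta\,d$. An example given there shows that the square root is needed. One may hope to remove it by settling for a point of the hull having norm at most $(1+\varepsilon)d$.

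Wolfe also observes [15, Section 4, Note 8] that his algorithm, once started, needs only a routine which minimizes a linear function over $P$. The same is true of the methods of Frank and Wolfe [8] and Gilbert [9], and of their averages over random changes in the objective. Such a routine need never reveal a point interior to the hull. That would seem harmless, since those points affect neither the exact answer nor the set of acceptable approximations.

We show that it costs stability. Call a method *blind* if its answer does not depend on the positions of interior points. For $n\ge2$, $m\ge4$ and $0<\varepsilon,\delta\le1$, the least worst-case movement of the answer which a blind method can achieve is, to within absolute constant factors,

$$d\cdot\min\Big\{\sqrt\delta,\ \ \delta\sqrt{\min\{m,n\}/\varepsilon}\Big\}.\tag{1.1}$$

The lower bound holds however much work is done. A method which uses interior points can keep the movement to $O(d\,\delta\sqrt{(\log m)/\varepsilon})$. Thus for $m=2n$, discarding the redundant points changes $\log n$ into $n$. Further, when $\varepsilon$ and $\delta$ are small and $\delta\min\{m,n\}/\varepsilon$ is large, no blind method improves even on the leading constant of the bound for the exact solution.

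The earlier work closest to ours is of three kinds.

- For the exact solution, Svaiter [14] obtains Stewart's exponent with a better constant and shows the exponent to be optimal. Huang and Chen [10] obtain Lipschitz continuity under a nondegeneracy assumption.
- For arbitrary convex bodies, the Steiner point is a selection whose Lipschitz constant has the optimal order $\sqrt n$ (see [13]), and applying it to a cap of the body gives a Lipschitz substitute for the nearest point (see [1, Ch. 9]). That lower bound does not give ours, since on polytopes with $m$ vertices the constant of the Steiner point is only $O(\sqrt{\log m})$. Our examples have at most $2n$ points.
- Epasto et al. [7] study the tradeoff between accuracy and Lipschitz constant in choosing the largest of $m$ numbers.

The known exponential examples for Wolfe's algorithm [3, 4] concern its running time, which plays no part here.

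Section 2 gives the definitions. The example is built in Section 3, and the lower bound derived from it in Section 4. Section 5 shows that the bound is attained. Section 6 asks how deeply a method must look into the hull to do better, and Section 7 treats separating hyperplanes and Wolfe's ratio $D/d$. Section 8 takes up other norms and the questions left open. Our main contribution is the example; the upper bounds adapt familiar smoothing devices, which are credited where they are used.

## 2. Preliminaries

Throughout, $n\ge2$, $m\ge4$ and $0<\varepsilon\le1$. Logarithms are natural. The letter $c$ denotes a positive absolute constant, not always the same, and the constants in $O(\cdot)$ are absolute. Set

$$N=\min\{m,n\},\qquad \kappa=\min\{n-1,\lfloor m/2\rfloor-1\},\qquad \eta=(2\varepsilon+\varepsilon^2)^{1/2},$$

so that $N/5\le\kappa\le N$ and $\eta^2\le3\varepsilon$.

We regard $P$ as an $n$-by-$m$ matrix, and write $d(P)=|\operatorname{Nr}P|$ and $\|\bar P-P\|=\max_j|\bar P_j-P_j|$. We use two facts from [15, Theorems 2.1 and 8.1]. A point $X\in C(P)$ is $\operatorname{Nr}P$ exactly when

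$$X^{\mathrm T}P_j\ge|X|^2\quad\text{for all }j;\tag{2.1}$$

and

$$|d(\bar P)-d(P)|\le\|\bar P-P\|.\tag{2.2}$$

An **$\varepsilon$-rule** is any map $F$ on lists of $m$ points such that

$$F(P)\in C(P),\qquad |F(P)|\le(1+\varepsilon)d(P).$$

Its Lipschitz constant $L_F$ is the supremum of $|F(\bar P)-F(P)|/\|\bar P-P\|$, and its *modulus* is

$$\omega_F(\delta)=\sup\big\{|F(\bar P)-F(P)|/d(P):\ d(P)>0,\ \|\bar P-P\|\le\delta\,d(P)\big\}.$$

The *depth* of a point of $C(P)$ is its distance from the boundary of $C(P)$, the boundary being taken within the linear span of $P$. For $\gamma\ge0$ the point is **$\gamma$-buried** if its depth exceeds $\gamma\,d(P)$. A map $F$ is **$\gamma$-blind** if $F(P)=F(P')$ whenever $C(P)=C(P')$ and, for each $j$, the points $P_j,P'_j$ are either equal or both $\gamma$-buried. We call it **blind** if it is $0$-blind.

A blind map is $\gamma$-blind for every $\gamma$. Any map depending only on $C(P)$ is blind, but a blind map may also use all the points on the boundary, and their indices.

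The exact solution is our standard of comparison. Let $X=\operatorname{Nr}P$ and $\bar X=\operatorname{Nr}\bar P$. Since $\bar X$ is within $\|\bar P-P\|$ of $C(P)$, (2.1) gives $X^{\mathrm T}\bar X\ge|X|^2-|X|\,\|\bar P-P\|$. Adding the symmetric inequality yields

$$|\bar X-X|^2\le(|X|+|\bar X|)\,\|\bar P-P\|,$$

the form of the bound found in [14]. Hence

$$\omega_{\operatorname{Nr}}(\delta)\le(2\delta+\delta^2)^{1/2}.\tag{2.3}$$

**Lemma 2.1** (Accuracy). *Let $X=\operatorname{Nr}P$, $d=|X|>0$ and $Y\in C(P)$.*

(i) *If $|Y|\le(1+\varepsilon)d$, then $X^{\mathrm T}(Y-X)\ge0$ and $|Y-X|\le\eta d$.*

(ii) *If $Y^{\mathrm T}P_j\ge|Y|^2-\varepsilon d^2$ for all $j$, then $|Y|\le(1+\varepsilon)d$, and $Y^{\mathrm T}P_j\ge(1-\varepsilon)d\,|Y|$ for all $j$.*

**Proof.** The first claim of (i) follows from (2.1), and gives $|Y-X|^2\le|Y|^2-d^2\le\eta^2d^2$. In (ii), $d|Y|\ge Y^{\mathrm T}X\ge|Y|^2-\varepsilon d^2$. Since $|Y|\ge d$, this gives $|Y|-d\le\varepsilon d$. For the same reason $|Y|^2-\varepsilon d^2\ge(1-\varepsilon)d|Y|$. ∎

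## 3. The example: geometry

The example is a pyramid with a wide, fixed base, whose apex points toward the origin and can take any of $2^k$ positions, the vertices of a cube. Carrying the apex from one position to the next would be a large perturbation. Instead we place a spare point just inside the pyramid, above the next position; a blind method takes no notice of this. We then lower the spare point slightly and raise the apex slightly, so that they exchange roles.

Fix an integer $1\le k\le\kappa$ and numbers $a>0$, $h>0$, $\lambda>ka$. We work in the first $k+1$ coordinates, writing points as $(t,z)$ with $z\in\mathbb R^k$ and calling $t$ the height. The *base points* are

$$(1+h,\ \pm\lambda e_i),\qquad i=1,\dots,k.$$

For $\sigma\in\{-1,1\}^k$ let $A_\sigma=(1,a\sigma)$, and let $K_\sigma$ be the convex hull of $A_\sigma$ and the base points. Thus

$$K_\sigma=\{(1+\theta h,z):\ 0\le\theta\le1,\ \ |z-(1-\theta)a\sigma|_1\le\theta\lambda\},\tag{3.1}$$

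and strict inequalities describe its interior. By symmetry all the $K_\sigma$ have the same distance $d\ge1$ from the origin. Write $\sigma^i$ for $\sigma$ with its $i$th sign reversed.

**Lemma 3.1** (Burial). *Let $\rho\ge0$, set*

$$\beta=\rho+\frac{h\,(2a+\rho\sqrt k)}{\lambda-ka},\tag{3.2}$$

*and suppose that $\beta+\rho<h$. Then $A_{\sigma^i}+(\beta,0)$ has depth greater than $\rho$ in $K_\sigma$, for all $\sigma$ and $i$.*

**Proof.** Let $(1+\theta h,z)$ belong to the closed ball of radius $\rho$ about that point. Then $\beta-\rho\le\theta h\le\beta+\rho$, so $0<\theta<1$ and $\theta(\lambda-ka)\ge2a+\rho\sqrt k$. Also $|z-a\sigma^i|_1\le\rho\sqrt k$, while

$$|a\sigma^i-(1-\theta)a\sigma|_1=(2-\theta)a+(k-1)\theta a<2a+\theta ka.$$

Hence $|z-(1-\theta)a\sigma|_1<\theta\lambda$. The closed ball therefore lies in the interior of $K_\sigma$. ∎

**Lemma 3.2** (Exchange). *Under the hypothesis of Lemma 3.1, let $\rho\ge\gamma d$ and let $F$ be a $\gamma$-blind map into $\mathbb R^n$. Suppose that for some number $b$ the $z$-part of $F(P)$ satisfies $\sigma^{\mathrm T}z\ge kb$ whenever $C(P)=K_\sigma$.*

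*Then there are lists $P,\bar P$, with hulls $K_\sigma,K_{\sigma^i}$ for some $\sigma$ and $i$, which differ only in that the heights of two points differ by $\beta$, and for which $F(P)$ and $F(\bar P)$ differ by at least $2b$ in the coordinate $z_i$.*

**Proof.** Fill the first $m-2\ge2k$ places of every list with the base points, in a fixed order and with repetitions if necessary. If $\sigma$ has an even number of minus signs, put $A_\sigma$ in place $m-1$ and any $\gamma$-buried point of $K_\sigma$ in place $m$. If the number is odd, interchange those places. Since $F$ is $\gamma$-blind, its value on such a list depends only on $\sigma$. Denote the $z$-part of that value by $z(\sigma)$.

Of two neighbors $\sigma,\sigma^i$ one, say $\sigma$, is even and the other odd. By Lemma 3.1 we may use for them the lists ending respectively in

$$\big(A_\sigma,\ \ A_{\sigma^i}+(\beta,0)\big)\qquad\text{and}\qquad\big(A_\sigma+(\beta,0),\ \ A_{\sigma^i}\big).\tag{3.3}$$

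These differ in the manner stated.

Now choose $\sigma$ and $i$ independently and uniformly. Since $\sigma^i$ has the same distribution as $\sigma$,

$$\mathrm E\,\sigma_i\big(z_i(\sigma)-z_i(\sigma^i)\big)=2\,\mathrm E\,\sigma_iz_i(\sigma)=\frac2k\,\mathrm E\,\sigma^{\mathrm T}z(\sigma)\ge2b.$$

Some pair of neighbors achieves at least the mean. ∎

The last step is an elementary form of Enflo's comparison of the edges of a cube with its diagonals [6].

Table 1 shows an exchange in the plane. There the effect is no worse than in Wolfe's two-point example. What matters is that $2k+2$ points provide $k$ independent exchanges, whose combined effect is too large to be absorbed by the tolerance $\varepsilon$.

**Table 1.** An exchange with $k=1$, $a=0.1$ and base points $(1.06,\pm0.5)$

| List | Third point | Fourth point | Nearest point |
|---|---|---|---|
| $P$ | $(1,\ 0.1)$ | $(1.03,\ -0.1)$, buried | $(1,\ 0.1)$ |
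| $\bar P$ | $(1.03,\ 0.1)$, buried | $(1,\ -0.1)$ | $(1,\ -0.1)$ |

## 4. The example: estimates

We now take

$$\lambda\ge5ka,\qquad h=a(\lambda+ka),\qquad R=a\sqrt k,\qquad q=\frac{\lambda+ka}{\lambda-ka}.\tag{4.1}$$

By choice of $\lambda$, the number $q$ can have any value in $(1,\tfrac32]$. We have $h\ge6a^2$, and (3.2) becomes

$$\beta=2qa^2+\rho(1+qR).\tag{4.2}$$

In particular the condition $\beta+\rho<h$ holds when $\rho=0$.

The inner product of $A_\sigma$ with any base point is at least $1+h-a\lambda=1+R^2=|A_\sigma|^2$. By (2.1) the apex is the nearest point of $K_\sigma$, and $d^2=1+R^2$. The unit vector $u=(0,\sigma/\sqrt k)$ has $u^{\mathrm T}A_\sigma=R$, so that

$$u=(R/d^2)A_\sigma+u',\qquad u'\perp A_\sigma,\qquad|u'|=1/d.\tag{4.3}$$

**Lemma 4.1** (Displacement). *Let $F$ be a $\gamma$-blind $\varepsilon$-rule. Take the parameters (4.1) and $\rho=\gamma d$, and suppose that $\beta+\rho<h$. Then some pair (3.3) has $\|\bar P-P\|=\beta$ and*

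$$|F(\bar P)-F(P)|\ge2a-2\eta/\sqrt k.$$

*The right side is at least $a$ if $R^2\ge12\varepsilon$.*

**Proof.** Let $C(P)=K_\sigma$ and $F(P)=A_\sigma+v$. Lemma 2.1(i) and (4.3) give $u^{\mathrm T}v\ge-|v|/d\ge-\eta$. The $z$-part of $F(P)$ thus has $\sigma^{\mathrm T}z\ge\sqrt k(R-\eta)$, and Lemma 3.2 applies with $b=a-\eta/\sqrt k$. If $R^2\ge12\varepsilon$ then $R\ge2\eta$, which gives the last statement. ∎

**Theorem 4.2** (Lower bound). *Every blind $\varepsilon$-rule $F$ satisfies*

(i) $L_F\ge\sqrt\kappa/(4\eta)$;

(ii) $\omega_F(\delta)\ge c\min\{\sqrt\delta,\ \delta\sqrt{N/\varepsilon}\}$ *for $0<\delta\le1$*;

(iii) $\omega_F(\delta)\ge(1-o(1))\sqrt{2\delta}$, *uniformly in $F$, as $\varepsilon\to0$, $\delta\to0$ and $\delta N/\varepsilon\to\infty$.*

**Proof.** We apply Lemma 4.1 with $\gamma=\rho=0$, so that $\beta=2qa^2$.

(i) Take $k=\kappa$ and $a=2\eta/\sqrt\kappa$. Then $L_F\ge a/(2qa^2)$. Let $q\to1$.

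(ii) Take $q=\frac32$, so that $\beta=3a^2$. Suppose first that $\delta\ge36\varepsilon/\kappa$. Let $a^2=\delta/3$ and $k=\lceil36\varepsilon/\delta\rceil\le\kappa$. Then $12\varepsilon\le R^2\le37/3$, whence $1\le d<4$. Thus $\beta\le\delta d$, and

$$\omega_F(\delta)\ge a/4\ge\sqrt\delta/7.$$

If instead $\delta<36\varepsilon/\kappa$, let $k=\kappa$ and $a^2=12\varepsilon/\kappa$, so that $\delta<\beta\le36$. Divide the segment from $P$ to $\bar P$ into $\lceil\beta/\delta\rceil\le6a^2/\delta$ equal steps. Every list $Q$ on the segment has $d(Q)\ge1$, since all heights are at least $1$, and $d(Q)\le40$ by (2.2). Each step has length at most $\delta\le\delta\,d(Q)$. The total displacement of $F$ is at least $a$, so some step moves $F$ by at least $\delta/(6a)$. Hence

$$\omega_F(\delta)\ge\frac{\delta}{240a}\ge\frac{\delta}{840}\sqrt{\kappa/\varepsilon}.$$

(iii) Taking $a^2=\delta/(2q)$ and letting $q\to1$ gives, for each $k\le\kappa$,

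$$\omega_F(\delta)\ge\frac{\sqrt{2\delta}-2\eta/\sqrt k}{(1+k\delta/2)^{1/2}}.$$

Choose $k=\min\{\kappa,\lceil\sqrt\varepsilon/\delta\rceil\}$. Then $k\delta\to0$ and $k\delta/\varepsilon\to\infty$, which proves the claim. ∎

Comparison of (iii) with (2.3) shows that in this range the exact solution is asymptotically as stable as any blind approximation.

**Notes.** 1. Suppose that a method learns about $P$ only by submitting vectors $y$ and receiving a point which minimizes $y^{\mathrm T}P_j$, with ties resolved lexicographically. Each reply is a vertex determined by $y$ and $C(P)$, so the method is blind, whatever the number of calls. It may also be given the point of least norm in the list, as in Step 0 of Wolfe's algorithm. Blindness was used only for lists with hull $K_\sigma$, and for those that point is the apex.

2. Randomization does not help. Suppose that the answer lies in $C(P)$, has expected norm at most $(1+\varepsilon)d$, and has a distribution unaffected by buried points. Its mean is then a blind $\varepsilon$-rule. The theorem therefore bounds from below the expected distance between the answers for two lists, however the two runs are coupled.

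3. Wolfe's "suboptimization" [15, Section 7] uses the $s$ best points for each $y$ rather than one. Resolve ties as in Note 1, and repeat each of our $2k+2$ points $s$ times. Every reply then consists of copies of one vertex, and the proof of Lemma 3.2 is unchanged. For such methods, provided $m\ge4s$, Theorem 4.2 holds with both $\kappa$ and $N$ replaced by $\min\{n-1,\lfloor m/(2s)\rfloor-1\}$.

## 5. Attaining the bound

We average the nearest point over a random displacement of the origin. Gaussian smoothing of this kind is well known [2, 5]. What must be checked is its response to changes in the polytope, with no bound on the diameter.

Fix $0<\alpha\le1$, and let $g$ be a standard normal vector in $\mathbb R^n$. Let $\pi=\pi(g)$ be the point of $C(P)$ nearest to $\alpha d\,g$, where $d=d(P)$, and set

$$F_\alpha(P)=\mathrm E\,\pi,\qquad W=\alpha d\;\mathrm E\,g^{\mathrm T}\pi.$$

The point $F_\alpha(P)$ belongs to $C(P)$, depends only on $C(P)$, and vanishes if $d=0$. We call $\alpha$ *admissible* for $P$ if $W\le\varepsilon d^2$.

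**Lemma 5.1** (Admissibility). *We have $W\le\alpha^2d^2\dim C(P)$. If $\alpha$ is admissible and $d>0$, then $Y=F_\alpha(P)$ satisfies the hypothesis of Lemma 2.1(ii), and $\mathrm E|\pi|^2\le3d^2$.*

**Proof.** Choose orthonormal coordinates in which all but $\dim C(P)$ of the coordinates of $\pi$ are constant. The constant coordinates contribute nothing to $W$. For the others, Gaussian integration by parts gives $\mathrm E\,g_i\pi_i=\mathrm E\,\partial_i\pi_i\le\alpha d$, because $\pi$ has Lipschitz constant at most $\alpha d$ as a function of $g$. This proves the first claim.

The optimality of $\pi$ means that $(\pi-\alpha d\,g)^{\mathrm T}(x-\pi)\ge0$ for all $x\in C(P)$. Taking expectations,

$$Y^{\mathrm T}x\ge\mathrm E|\pi|^2-W\ge|Y|^2-\varepsilon d^2.$$

Thus Lemma 2.1(ii) applies. The choice $x=\operatorname{Nr}P$ then gives $\mathrm E|\pi|^2\le(1+2\varepsilon)d^2$. ∎

**Lemma 5.2** (Stability). *Let $\alpha$ be admissible for both $P$ and $\bar P$, and let $\|\bar P-P\|\le\delta d$, with $d=d(P)>0$ and $\delta\le\frac12$. Suppose that $\ell=\min\{n,\log m\}^{1/2}$ satisfies $\alpha\ell\le2$. Then*

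$$|F_\alpha(\bar P)-F_\alpha(P)|=O\big(d\min\{\sqrt\delta,\ \delta/\alpha\}\big).$$

**Proof.** Scale so that $d=1$; then $\bar d=d(\bar P)$ has $|\bar d-1|\le\delta$. The points $\pi$ and $\bar\pi$ maximize respectively

$$\psi(x)=g^{\mathrm T}x-\frac{|x|^2}{2\alpha}\ \text{ on }C(P),\qquad \bar\psi(x)=g^{\mathrm T}x-\frac{|x|^2}{2\alpha\bar d}\ \text{ on }C(\bar P).$$

Let $\Psi(g),\bar\Psi(g)$ be the maxima, and write $\pi=Pw$, $\bar\pi=\bar P\bar w$ with convex weights $w,\bar w$. Set

$$\xi=\max_j|g^{\mathrm T}(\bar P_j-P_j)|,\qquad Z=\xi+\frac{2\delta}\alpha\big(1+|\pi|^2+|\bar\pi|^2\big).$$

For $r\ge0$, both $(r+\delta)^2/\bar d-r^2$ and $(r+\delta)^2-r^2/\bar d$ are at most $4\delta(1+r^2)$. It follows that

$$\bar\psi(\bar Pw)\ge\Psi-Z,\qquad\psi(P\bar w)\ge\bar\Psi-Z,\tag{5.1}$$

and therefore $|\bar\Psi-\Psi|\le Z$.

We have $\mathrm E\,\xi^2=O(\delta^2\ell^2)$, by the inequality $\xi\le\delta|g|$ and the usual bound for the maximum of $m$ normal variables. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathrm E|\nabla f|^2$ gives $\operatorname{Var}|\pi|^2\le4\alpha^2\mathrm E|\pi|^2$. By Lemma 5.1, then, $\mathrm E|\pi|^4=O(1)$, and likewise for $\bar\pi$. Since $\ell\le2/\alpha$,

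$$(\mathrm EZ^2)^{1/2}=O(\delta/\alpha).\tag{5.2}$$

Now $\nabla\Psi=\pi$, so integration by parts gives $F_\alpha(P)=\mathrm E\,g\Psi(g)$, and similarly for $\bar P$. For any unit vector $y$,

$$y^{\mathrm T}\big(F_\alpha(\bar P)-F_\alpha(P)\big)=\mathrm E\,(y^{\mathrm T}g)(\bar\Psi-\Psi)\le(\mathrm EZ^2)^{1/2}.$$

This gives the bound $O(\delta/\alpha)$.

For the other bound, strong concavity gives $\psi(x)\le\Psi-|x-\pi|^2/(2\alpha)$ on $C(P)$. With $x=P\bar w$ and (5.1) we obtain $|P\bar w-\pi|^2\le4\alpha Z$. Hence

$$\mathrm E|\bar\pi-\pi|\le\delta+(4\alpha\,\mathrm EZ)^{1/2}=O(\sqrt\delta).\qquad∎$$

Larger perturbations need no smoothing. If $\|\bar P-P\|\ge d(P)/2$, then any $\varepsilon$-rule has

$$|F(\bar P)-F(P)|\le2d(P)+2d(\bar P)\le10\,\|\bar P-P\|.\tag{5.3}$$

**Theorem 5.3** (Attainment). *For $\alpha=\sqrt{\varepsilon/N}$, the map $F=F_\alpha$ is an $\varepsilon$-rule depending only on $C(P)$. It has $L_F=O(\sqrt{N/\varepsilon})$ and*

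$$\omega_F(\delta)=O\big(\min\{\sqrt\delta,\ \delta\sqrt{N/\varepsilon}\}\big)\qquad\text{for all }0<\delta\le1.$$

**Proof.** Since $\dim C(P)\le N$, this $\alpha$ is admissible for every $P$, and $F$ is an $\varepsilon$-rule by Lemmas 5.1 and 2.1. Also $\ell^2\le N$. Apply Lemma 5.2 and (5.3). ∎

Theorems 4.2(ii) and 5.3 together establish (1.1).

## 6. Looking inside

How much of the interior must a method examine in order to do better? The next theorem answers that to within a factor $O(\sqrt{\log m})$.

**Theorem 6.1** (Depth). *Let $0<\gamma\le\varepsilon/3$. Every $\gamma$-blind $\varepsilon$-rule has*

$$L_F\ge c\min\{\gamma^{-1/2},\ \sqrt{N/\varepsilon}\},$$

*and there is one having*

$$L_F\le1+\big(3\gamma^{-1}\log m\big)^{1/2}.$$

The rule of Theorem 5.3 is also $\gamma$-blind, and matches the second term of the minimum. Thus looking to depth $\varepsilon d/(3N)$ gains at most a constant factor, while looking to depth $\varepsilon d/3$ reduces the Lipschitz constant to at most $1+3\sqrt{(\log m)/\varepsilon}$.

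The logarithm is the familiar one of entropy smoothing [11], and we claim no novelty for it. Entropy gives weight to every point, however, so we use a power in its place, as is done to obtain sparse weights in [12].

**Proof.** *Lower bound.* In Lemma 4.1 take

$$q=\tfrac32,\qquad k=\min\{\kappa,\lfloor\varepsilon/(3\gamma)\rfloor\},\qquad a^2=12\varepsilon/k.$$

Then $R^2=12\varepsilon$, $d<4$ and $a^2\ge36\gamma$, so $\rho=\gamma d\le a^2/9$. By (4.2),

$$\beta+\rho=3a^2+\rho(2+\tfrac32R)<4a^2<h.$$

The lemma gives $L_F\ge1/(4a)\ge\frac1{14}\sqrt{k/\varepsilon}$, and $k\ge\min\{\kappa,\varepsilon/(6\gamma)\}$.

*The rule.* If $d=d(P)=0$, set $F(P)=0$. Otherwise let $r=\log m>1$ and $\tau=\gamma d^2$, let $w$ be the unique minimizer of

$$\tfrac12|Pw|^2+\frac{\tau r}{r+1}\sum_jw_j^{1+1/r}$$

over convex weights, and set $F(P)=Y=Pw$. The necessary and sufficient conditions for the minimum are that, for some $\mu$,

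$$Y=\sum_jw_jP_j,\qquad\sum_jw_j=1,\qquad w_j=\max\{u_j,0\}^r,\qquad\tau u_j=\mu-Y^{\mathrm T}P_j.\tag{6.1}$$

Let $M=\min_jY^{\mathrm T}P_j$. Since every $u_j\le1$, we have $\mu\le M+\tau$. Positive weight is given only to points with $Y^{\mathrm T}P_j<\mu$, so $|Y|^2\le M+\tau$. Lemma 2.1(ii), with $\gamma$ in place of $\varepsilon$, gives $|Y|\le(1+\gamma)d$. Thus $F$ is an $\varepsilon$-rule.

If $x$ is $\gamma$-buried then $x-\gamma d\,Y/|Y|\in C(P)$, whence $Y^{\mathrm T}x\ge M+\gamma d|Y|\ge\mu$. Such points therefore have weight zero. When they are moved to other $\gamma$-buried positions, (6.1) still holds with the same $Y,\mu,w$. Thus $F$ is $\gamma$-blind.

*Its Lipschitz constant.* Regard (6.1) as a continuously differentiable system of $n+1$ equations for $(Y,\mu)$, with parameters $(P,\tau)$, and denote differentials by dots. Set

$$v_j=r\,w_j^{1-1/r},\qquad b_j=Y^{\mathrm T}\dot P_j+\dot\tau u_j.$$

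The linearized system is

$$\dot Y=\dot Pw+P\dot w,\qquad\sum_j\dot w_j=0,\qquad\dot w_j=v_j\dot u_j,\qquad\dot Y^{\mathrm T}P_j=\dot\mu-\tau\dot u_j-b_j.$$

Multiplying the first equation by $\dot Y^{\mathrm T}$ and using the others,

$$|\dot Y|^2=\dot Y^{\mathrm T}\dot Pw-\sum_jv_j(\tau\dot u_j^2+b_j\dot u_j).\tag{6.2}$$

If $\dot P=0$ and $\dot\tau=0$, this forces $\dot Y=0$, and $\dot u_j=0$ whenever $w_j>0$; hence $\dot\mu=0$. The Jacobian is therefore nonsingular, and $Y$ is continuously differentiable in $(P,\tau)$.

Now let $P$ traverse a segment with $\|\dot P\|=1$, keeping $\tau=\gamma d(P)^2$. Where $d>0$ the point $Y$ is locally Lipschitz, and (2.2) gives $|\dot\tau|\le2\gamma d$ almost everywhere. If $v_j>0$ then $0<u_j\le1$, so $|b_j|\le(1+3\gamma)d\le2d$. By concavity, $\sum_jv_j\le r\,m^{1/r}\le3r$. Completing the square in (6.2),

$$|\dot Y|^2\le|\dot Y|+\frac1{4\tau}\sum_jv_jb_j^2\le|\dot Y|+\frac{3r}\gamma,$$

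so that $|\dot Y|\le1+(3r/\gamma)^{1/2}$. Since $|Y|\le2d$, the rule is continuous and vanishes where $d=0$. Integrating along the segment completes the proof. ∎

## 7. Separating hyperplanes

The same loss occurs in the dual problem of [15, Section 10]. An *$\varepsilon$-separator* assigns to each $P$ with $d(P)>0$ a unit vector $G(P)$ such that

$$G(P)^{\mathrm T}P_j\ge(1-\varepsilon)d(P)\quad\text{for all }j.$$

Its modulus $\omega_G(\delta)$ is the supremum of $|G(\bar P)-G(P)|$ subject to $\|\bar P-P\|\le\delta\,d(P)$.

**Theorem 7.1** (Separation). *Let $0<\varepsilon,\delta\le\frac12$. The infimum of $\omega_G(\delta)$ over blind $\varepsilon$-separators is within absolute constant factors of $\min\{\sqrt\delta,\ \delta\sqrt{N/\varepsilon}\}$. Without the requirement of blindness it is $O(\delta\sqrt{(\log m)/\varepsilon})$.*

**Proof.** For the upper bounds take $G=F/|F|$, where $F$ is the rule of Theorem 5.3, or that of Theorem 6.1 with $\gamma=\varepsilon/3$. By Lemma 2.1(ii) this is an $\varepsilon$-separator, and

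$$|G(\bar P)-G(P)|\le2\,|F(\bar P)-F(P)|/d(P).$$

For the lower bound use the pyramids (4.1), with $q=\frac32$ and $32\varepsilon\le R^2\le17$. The component of $G$ along $A_\sigma$ is at least $1-\varepsilon$, and its orthogonal component has length at most $\sqrt{2\varepsilon}$. By (4.3),

$$u^{\mathrm T}G\ge\frac{(1-\varepsilon)R-\sqrt{2\varepsilon}}d\ge\frac R{4d}\ge\frac R{20}.$$

Lemma 3.2 gives two lists at distance $3a^2$ whose values of $G$ differ by at least $a/10$.

If $\delta\ge96\varepsilon/\kappa$, take $a^2=\delta/3$ and $k=\lceil96\varepsilon/\delta\rceil$, obtaining $\omega_G(\delta)\ge c\sqrt\delta$. Otherwise take $k=\kappa$ and $a^2=32\varepsilon/\kappa$, and subdivide the segment as in Theorem 4.2(ii). This gives $\omega_G(\delta)\ge\delta/(60a)\ge c\,\delta\sqrt{N/\varepsilon}$. ∎

In discussing separation Wolfe suggests the ratio $D/d$ as a measure of difficulty, where $D$ is the diameter of the projection of $C(P)$ along $\operatorname{Nr}P$. He has in mind the number of cycles, but the ratio also governs the stability of blind rules.

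**Theorem 7.2** (Width). *Let $\Lambda\ge100$. Let $L^*$ be the infimum, over blind $\varepsilon$-rules, of the Lipschitz constant on the lists having $d>0$ and $D/d\le\Lambda$. Then*

$$L^*\ge c\min\Big\{\frac\Lambda\varepsilon,\ \sqrt{\frac N\varepsilon}\Big\},\qquad L^*=O\Big(\min\Big\{\frac{\Lambda\sqrt{\log m}}\varepsilon,\ \sqrt{\frac N\varepsilon}\Big\}\Big).$$

**Proof.** In (4.1) take $\lambda=5ka$, $R^2=12\varepsilon$ and $k=\min\{\kappa,\lfloor\Lambda^2/(10^4\varepsilon)\rfloor\}$. Then $\lambda=5R\sqrt k$ and $h=6R^2\le21R$. The diameter of $K_\sigma$ is thus at most

$$\max\{2\lambda,\ h+\lambda+R\}\le27R\sqrt k\le\Lambda.$$

Since $d\ge1$, the lists of Lemma 4.1 belong to the class. They give $L^*\ge1/(3a)\ge c\sqrt{k/\varepsilon}$, which is the lower bound.

For the upper bound take $\alpha=\varepsilon/(3\Lambda\sqrt{\log m})$, and split $g^{\mathrm T}\pi$ into the contributions along and orthogonal to $\operatorname{Nr}P$. The first has expectation at most $\alpha d$, as in Lemma 5.1. The projection of $C(P)$ contains the origin, so the projected points have norm at most $D$, and the second has expectation at most $D\sqrt{2\log m}$. On the class, therefore,

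$$W/d^2\le\alpha^2+\alpha\Lambda\sqrt{2\log m}\le\varepsilon.$$

Use $F_\alpha$ on the class and $\operatorname{Nr}$ elsewhere. This is a blind $\varepsilon$-rule, and Lemma 5.2 and (5.3) give it the constant $O(1/\alpha)$ on the class. Theorem 5.3 supplies the other term. ∎

## 8. Variants and extensions

The estimate (1.1) can be stated without reference to lists. It holds for rules defined on the polytopes with at most $m$ vertices, when perturbations are measured by Hausdorff distance. The lower bound carries over because the Hausdorff distance between $C(P)$ and $C(\bar P)$ is at most $\|\bar P-P\|$. For the upper bound, pair each vertex of either polytope with a nearest point of the other. This gives two lists of $2m$ points whose distance is at most the Hausdorff distance, and Lemma 5.2 applies to them with the same $\alpha=\sqrt{\varepsilon/N}$.

The requirement of small norm is essential to the lower bound. The Steiner point of a compact convex set $K$ is

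$$s(K)=\mathrm E\Big[g\,\max_{x\in K}g^{\mathrm T}x\Big].$$

By integration by parts it is the mean of the maximizer, and so belongs to $K$. The argument following (5.2) bounds $|s(C(\bar P))-s(C(P))|$ by $(\mathrm E\,\xi^2)^{1/2}=O(\sqrt{\log m}\,\|\bar P-P\|)$. A blind method can thus choose *some* point of the hull very stably. For arbitrary compact convex sets the same argument gives the Lipschitz constant $\sqrt n$ in the Hausdorff distance, which we use next.

The pyramids also settle the problem for the $\ell_p$ norms with $p\ge2$ when $m\ge2n$. This includes the maximum norm, for which the nearest point problem is a linear program.

**Theorem 8.1** (Other norms). *Let $2\le p\le\infty$ and $m\ge2n$, and measure the objective, the perturbation and the answer in the norm $|\cdot|_p$. The infimum $L^*$ of the Lipschitz constants of blind $\varepsilon$-rules satisfies*

$$\frac1{18}\Big(\frac{n-1}\varepsilon\Big)^{1-1/p}\le L^*\le19\Big(\frac n\varepsilon\Big)^{1-1/p}.$$

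**Proof.** In Section 3 take

$$k=n-1,\qquad a=(\varepsilon/k)^{1/p},\qquad\lambda=5ka,\qquad h=36\varepsilon,\qquad\rho=0,$$

so that $\beta=18\varepsilon/k<h$. Since $|A_\sigma|_p\le1+\varepsilon$, an acceptable answer in $K_\sigma$ has height at most $(1+\varepsilon)^2\le1+3\varepsilon$. In (3.1) it therefore has $\theta\le\frac1{12}$, and

$$\sigma^{\mathrm T}z\ge(1-\theta)ka-\theta\lambda\ge ka/2.$$

Lemma 3.2 gives $L^*\ge a/\beta$, which is the lower bound.

For the upper bound we use the classical cap construction (see [1, Ch. 9]). Let $F(P)=s(T)$, where

$$T=\{x\in C(P):|x|_p\le(1+\varepsilon)d\}.$$

For finite $p\ge2$, Clarkson's inequality states that

$$\Big|\frac{x-y}2\Big|_p^p+\Big|\frac{x+y}2\Big|_p^p\le\frac{|x|_p^p+|y|_p^p}2.$$

Hence $T$ has diameter at most $2d\,((1+\varepsilon)^p-1)^{1/p}\le6\varepsilon^{1/p}d$. The final bound is immediate for $p=\infty$.

Let $\bar P$ be at distance $\delta>0$ from $P$, and let $\bar x$ belong to its cap $\bar T$. Some $x\in C(P)$ is within $\delta$ of $\bar x$, and $|x|_p\le(1+\varepsilon)d+3\delta$. If $d=0$, then $x$ is within $3\delta$ of $T=\{0\}$. Otherwise let $X$ be a point of least norm in $C(P)$, and set

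$$x'=X+\frac{\varepsilon d}{\varepsilon d+3\delta}\,(x-X).$$

By convexity $x'\in T$, and

$$|x-x'|_p=\frac{3\delta}{\varepsilon d}\,|x'-X|_p\le18\,\delta\,\varepsilon^{1/p-1}.$$

By symmetry, $T$ and $\bar T$ are within Hausdorff distance $19\,\delta\,\varepsilon^{1/p-1}$. The Euclidean constant $\sqrt n$ for $s$, together with $|\cdot|_p\le|\cdot|_2\le n^{1/2-1/p}|\cdot|_p$, completes the proof. ∎

Three matters remain unsettled. The bounds of Theorems 6.1 and 7.2 differ by as much as a factor of order $\sqrt{\log m}$. We have no upper bound to match that of Note 3 for methods which see the $s$ best points in each direction, when $s$ is large. Finally, we have not treated the norm $|\cdot|_1$, the other norm for which the problem is a linear program.
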